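# Sharp Regularization Thresholds for Uniqueness in Grain Boundary Energy Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask how much regularization is needed before energy minimization under Frank's formula selects a single dislocation structure for a low angle grain boundary. We consider the nonconvex continuum model for fcc crystals with all six Burgers vectors, small misorientation angle $\theta$, and Poisson ratio $0<\nu<(\sqrt3-1)/2$, a range that includes aluminum. We prove that the threshold for the regularization parameter has order $\theta^2/|\log\theta|^3$. Above this order, the problem has exactly one stationary point for every boundary plane and rotation axis. Below it, some boundary has two global minimizers. The proof also shows that the limiting line energy always has a unique minimizer, which uses at most five Burgers vectors. For the $\{111\}$ twist boundary, uniqueness survives down to a higher power of $\theta$, whose exponent we determine. For this boundary with three Burgers vectors, we also find the sharp constant in the threshold for quasi-convexity and compare it with published numerical values.

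## 1 Introduction

A low angle grain boundary is a network of dislocations whose net Burgers vector content is prescribed by Frank's formula [1, 2, 3]. In an fcc crystal this formula gives six equations for twelve unknowns. Zhang, Gu and Xiang [4] proposed to remove the indeterminacy by minimizing an energy of Read–Shockley type. This energy is nonconvex and contains a small regularization parameter $\epsilon$, so it is not clear that the minimization selects one structure.

Wu, Zhang and Xiang [5] proposed an ADMM algorithm for the model and studied uniqueness through quasi-convexity. For the $\{111\}$ twist boundary with three Burgers vectors, they checked sufficient conditions by plotting, and tabulated the smallest admissible $\epsilon$ at three angles. For the same boundary with six Burgers vectors, they gave evidence by random sampling. We know of no uniqueness theorem for general boundaries, and of no result on how $\epsilon$ must scale with the misorientation angle $\theta$.

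In this paper, we show that uniqueness for all boundaries at once sets in exactly at the order
$$\epsilon\asymp\theta^2/|\log\theta|^3$$
(Theorem 1). The main difficulty is that the energy of each dislocation family is still nonconvex at this order. Stability must come from the constraint, uniformly over boundaries at which families appear and disappear. We obtain it by viewing the Lagrange multiplier as four points in the boundary plane and excluding all degenerate configurations of these points. The same argument gives uniqueness for the convex small angle limit (Theorem 2).

Moreover, we show that quasi-convexity and uniqueness have very different thresholds on the twist boundary of Ref. [5]. For aluminum with three Burgers vectors, quasi-convexity is lost at $\epsilon\sim0.0759\,\theta^2/|\log\theta|^3$, while spurious stationary points appear only at the power $\epsilon=\theta^{4.84\ldots}$. With six Burgers vectors this power is $\theta^{4.69\ldots}$ (Theorems 3 and 4).

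Section 2 states and rescales the problem. Section 3 treats general boundaries and discusses related work. Section 4 treats the twist boundary. Section 5 compares our formula with the values in Ref. [5], and Section 6 concludes.

## 2 Constrained minimization problem

We take the length of the Burgers vectors as the unit of length. They are the edges $b_{ik}=v_i-v_k$ of a regular tetrahedron with vertices $v_1,\dots,v_4$. A single index $j$ denotes one of the six edges, with either orientation. Reversing an edge changes the sign of every vector attached to it.

A *boundary* is a pair of unit vectors, the normal $n$ and the rotation axis $a$. Let $\Pi=n^\perp$, and let $P$ be the orthogonal projection onto $\Pi$. The problem in Ref. [5], with unknowns $u_j\in\Pi$, is
$$
\begin{aligned}
\min\ &\sum_j\Big[1-\nu\frac{(u_j\times n\cdot b_j)^2}{|u_j|^2+\epsilon}\Big]\sqrt{|u_j|^2+\epsilon}\,\log\frac1{r_g\sqrt{|u_j|^2+\epsilon}}\\
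\text{s.t. }&\sum_j b_j(u_j\cdot V)=\theta\,V\times a\quad\text{for all }V\in\Pi .
\end{aligned}\tag{1}
$$
Here $|u_j|$ is the density of the $j$-th family and $r_g>0$ is a core parameter. The energy is unbounded below at unphysically large densities, so we require $|u_j|\le R$ for a fixed $0<R<1/(\mathrm e\,r_g)$. The values $R=\pi/12$ and $r_g=0.85$ of Ref. [5] are allowed. Unless stated otherwise,
$$0<\nu<(\sqrt3-1)/2\approx0.366,\qquad 0\le\epsilon\le\theta^2 .$$
For aluminum, $\nu=0.347$. We write $m=1-2\nu$.

Set
$$\xi_j=\frac{u_j\times n}{\theta},\quad \delta=\frac{\sqrt\epsilon}{\theta},\quad L=\log\frac1{r_g\theta},\quad s_j=\sqrt{|\xi_j|^2+\delta^2},\quad \ell_j=L-\log s_j .$$
After division by $\theta$, the objective function becomes
$$E(\xi)=\sum_jf_j(\xi_j),\qquad f_j(\xi_j)=\Big(s_j-\nu\frac{(b_j\cdot\xi_j)^2}{s_j}\Big)\ell_j ,\tag{2}$$
with $f_j=0$ when $s_j=0$. Substituting $V=n\times W$ turns the constraint into
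$$\sum_jb_j\xi_j^{\mathsf T}=F:=(a\cdot n)I_3-na^{\mathsf T}.\tag{3}$$
We call $\xi\in\Pi^6$ *feasible* if it satisfies Eq. (3), and say that it *uses* the edge $j$ if $\xi_j\ne0$. Let $\Omega$ be the compact convex set of feasible points with all $|\xi_j|\le R/\theta$. There is $\eta>0$ such that $\ell_j\ge1+\eta$ on $\Omega$ for small $\theta$.

The constraint describes a flow on the tetrahedron. For a nonempty proper subset $S\subset\{1,2,3,4\}$, let $y_S$ be the gradient of the affine function equal to $1$ at the vertices in $S$ and $0$ at the others. Then Eq. (3) is equivalent to the equations
$$\sum_{i\in S,\ k\notin S}\xi_{ik}=(a\cdot n)y_S-(n\cdot y_S)a ,\tag{4}$$
and those with $|S|=1$ suffice. A *circulation* is a $z\in\Pi^6$ with $\sum_jb_jz_j^{\mathsf T}=0$, that is, $\sum_kz_{ik}=0$ at each vertex $i$. Hessians of $E$ are always restricted to circulations.

For $\delta>0$, a point $\xi\in\Omega$ is *stationary* if $\nabla E(\xi)\cdot(\xi'-\xi)\ge0$ for all $\xi'\in\Omega$. In the relative interior of $\Omega$, this means that $\nabla f_j(\xi_j)=LXb_j$ for some linear map $X:\mathbb R^3\to\Pi$.

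As $\theta,\delta\to0$, the function $E/L$ converges uniformly on bounded sets to the *line energy*
$$\Psi(\xi)=\sum_j\psi_j(\xi_j),\qquad\psi_j(y)=|y|-\nu\frac{(b_j\cdot y)^2}{|y|},\qquad\psi_j(0)=0.\tag{5}$$

## 3 Uniqueness of the stationary point

### 3.1 Uniqueness analysis: Main results

**Theorem 1.** *There are $c_1,C_1,\theta_0>0$, depending only on $\nu,r_g,R$, such that the following hold for $0<\theta<\theta_0$.*

*(I) If $C_1\theta^2L^{-3}\le\epsilon\le\theta^2$, then for every boundary, $E$ has exactly one stationary point in $\Omega$. It is the global minimizer, and the Hessian there is positive definite.*

*(II) If $0\le\epsilon\le c_1\theta^2L^{-3}$, then for some boundary on a $\{111\}$ plane, $E$ has at least two global minimizers in $\Omega$.*

**Theorem 2.** *For every boundary, $\Psi$ has exactly one feasible minimizer $\xi^\star$, and $\xi^\star$ uses at most five edges. Minimizers of $E$ in $\Omega$ converge to $\xi^\star$ as $\theta,\delta\to0$.*

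Thus, with $\epsilon=C_1\theta^2L^{-3}$, any algorithm that returns a stationary point in $\Omega$ returns the global minimizer, and the regularization does not change the small angle limit.

**Remark 1.** The exponent $3$ comes from a balance of two terms. The most negative curvature of $f_j$ has order $1/(\delta\sqrt L)$, while rotating a dislocation family costs curvature of order $L$. These are comparable when $\delta^2\asymp L^{-3}$. Proposition 1 below shows that every circulation must pay a cost of the second order of magnitude.

### 3.2 Uniqueness analysis: Proofs

We begin with a single family. For $g,x\in\Pi$ with $|g|\le1$, define
$$G_j(g)=\big(1+\nu(b_j\cdot g)^2\big)g-2\nu(b_j\cdot g)Pb_j,\qquad\psi_j^*(x)=\max_{e\in\Pi,\ |e|=1}\frac{x\cdot e}{\psi_j(e)} .$$

**Lemma 1.** *(i) The function $\psi_j$ is a norm on $\Pi$, with gradient $G_j(e)$ at a unit vector $e$. We have $\psi_j^*(G_j(g))\le1$, with equality exactly when $|g|=1$. Each $x$ with $\psi_j^*(x)=1$ equals $G_j(e)$ for exactly one unit vector $e$.*

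*(ii) Suppose $s_j>0$ and $\ell_j\ge0$. For $z_j\in\Pi$, put*
$$g_j=\xi_j/s_j,\quad\beta_j=b_j\cdot g_j,\quad q_j=|z_j|^2-(g_j\cdot z_j)^2,\quad d_j=b_j\cdot z_j-\beta_j\,g_j\cdot z_j .$$
*Then, omitting the index $j$, we have $q\ge\delta^2|z|^2/s^2$ and*
$$\nabla f=\ell\,G(g)-(1-\nu\beta^2)g,\tag{6}$$
$$s\nabla^2f[z,z]=\ell\big[(1+\nu\beta^2)q-2\nu d^2\big]-(1-\nu\beta^2)|z|^2+4\nu\beta d\,(g\cdot z),\tag{7}$$
$$m\ell q-2|z|^2\le s\nabla^2f[z,z]\le2\ell q-m|z|^2.\tag{8}$$

*Proof.* Extend $\psi$ to $\mathbb R^4$ by Eq. (5), with $b$ replaced by $(b,0)$. For $y=(\xi,\delta)$ and $e=y/s$, we have $f=\psi(y)(L-\log|y|)$. The component of $(z,0)$ orthogonal to $e$ has squared length $q$, and its inner product with $b$ is $d$. Hence $d^2\le(1-\beta^2)q$. Differentiation gives
$$\nabla\psi=(1+\nu\beta^2)e-2\nu\beta b,\qquad s\nabla^2\psi[z,z]=(1+\nu\beta^2)q-2\nu d^2\in[mq,2q].$$
The product rule yields Eqs. (6) and (7). The last term of Eq. (7) is at most $2\nu\sqrt q\,|g\cdot z|\le\nu|z|^2$ in absolute value, which gives Eq. (8). The bound on $q$ follows from $1-|g|^2=\delta^2/s^2$.

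The same calculation shows that $\nabla^2\psi$ is positive in every nonradial direction of $\mathbb R^4$. Hence $\psi$ is a norm, and $\nabla\psi(e)\cdot e'<\psi(e')$ for distinct unit vectors $e,e'$, with equality for $e'=e$. Taking $e=(g,\sqrt{1-|g|^2})$ and $e'\in\Pi$ proves the assertion on $\psi^*(G(g))$, and shows that $G$ is injective on unit vectors. Finally, if $\psi^*(x)=1$, then $x$ is a subgradient of $\psi|_\Pi$ at a unit vector $e$ attaining the maximum, so $x=G(e)$. ∎

**Lemma 2 (Uniform bound).** *There is $M$ such that, for small $\theta$ and all boundaries, every stationary point and every minimizer of $E$ in $\Omega$ satisfies $\max_js_j\le M$. In particular, it lies in the relative interior of $\Omega$.*

*Proof.* Let $\xi\in\Omega$ with $r=\max_js_j\ge2$, and let $T=\{j:|\xi_j|\ge1\}$. Let $z$ be the orthogonal projection of $(\xi_j)_{j\in T}$ onto the circulations supported on $T$. By Eq. (3), the matrix $\sum_{j\in T}b_j\xi_j^{\mathsf T}$ is bounded. Hence $|z_j-\xi_j|\le C_0$ on $T$ for an absolute constant $C_0$.

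For $j\in T$ we have $|g_j|^2\ge1/2$ and $|\nabla f_j|\le2L$. We claim that $\nabla f_j\cdot g_j\ge c_0\ell_j$ for some $c_0>0$. If $\ell_j\ge2/m$, Eq. (6) gives
$$\nabla f_j\cdot g_j\ge(m\ell_j-1)|g_j|^2\ge m\ell_j/4.$$
Otherwise $s_j>\exp(L-2/m)$, so $|g_j|=1-o(1)$ and $\nabla f_j\cdot g_j=(\ell_j-1)(1-\nu\beta_j^2)+o(1)$. The claim then follows from $\ell_j\ge1+\eta$.

The derivative of $E$ along $z$ is therefore at least $c_0r(L-\log r)-12C_0L$. The function $r(L-\log r)$ increases as long as $L-\log r\ge1$. So the derivative is positive when $r\ge M:=\max(2,25C_0/c_0)$ and $L\ge2\log M$. The direction $-z$ points into $\Omega$, because $\xi_j\cdot z_j>0$ whenever $|\xi_j|=R/\theta$. Thus $\xi$ is neither stationary nor a minimizer. ∎

We next study the line energy. For a linear map $X:\mathbb R^3\to\Pi$, write $p_i=Xv_i$ and $x_{ik}=Xb_{ik}=p_i-p_k$. By the optimality condition for convex minimization under linear constraints, a feasible $\xi$ minimizes $\Psi$ if and only if some $X$ satisfies
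$$\psi_j^*(x_j)\le1\ \text{ for all }j,\qquad x_j=G_j(\xi_j/|\xi_j|)\ \text{ whenever }\xi_j\neq0.\tag{9}$$
We call such an $X$ a *multiplier*. Since $\sum_jx_j\cdot\xi_j$ is constant on the feasible set, a multiplier satisfies Eq. (9) with every minimizer.

An edge is *active* if $\psi_j^*(x_j)=1$. Its *direction* is the unit vector $e_j$ with $x_j=G_j(e_j)$. Since $x_j\cdot e_j=\psi_j(e_j)$, every active edge satisfies
$$1-\nu+\nu(b_j\cdot n)^2\le|x_j|\le1.\tag{10}$$

Let $w=(v_1+v_2-v_3-v_4)/\sqrt2$. Then $(b_{12},b_{34},w)$ is an orthonormal basis, in which $b_{13},b_{14},b_{23},b_{24}$ are the four vectors $(\pm\frac12,\pm\frac12,\frac1{\sqrt2})$.

**Lemma 3.** *A multiplier has at most five active edges.*

*Proof.* Suppose that all six edges are active. Among four points in a plane, either one lies in the convex hull of the others, or the points form two pairs whose segments meet.

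In the first case, say $p_4=\sum_{i\le3}\alpha_ip_i$ with convex weights. Then
$$(1-\nu)^2\le\sum_{i\le3}\alpha_i|x_{i4}|^2=\sum_{i<k\le3}\alpha_i\alpha_k|x_{ik}|^2\le\tfrac13,$$
which is false for our range of $\nu$.

In the second case, say $\alpha_1p_1+\alpha_2p_2=\alpha_3p_3+\alpha_4p_4$, where $\alpha_i\ge0$ and $\alpha_1+\alpha_2=\alpha_3+\alpha_4=1$. Put $\mu_1=\alpha_1-\alpha_2$, $\mu_2=\alpha_4-\alpha_3$ and $\rho=\mu_1^2+\mu_2^2$. Let $\langle\cdot\rangle$ be the average over $i\in\{1,2\}$ and $k\in\{3,4\}$ with weights $\alpha_i\alpha_k$. Since the two means coincide,
$$\langle|x_{ik}|^2\rangle=\alpha_1\alpha_2|x_{12}|^2+\alpha_3\alpha_4|x_{34}|^2\le\tfrac12-\tfrac\rho4 .\tag{11}$$
Write $n=(n_1,n_2,n_3)$ in the basis above, and put $A_i=\mu_in_i$. Completing the square in $n_3$ gives
$$
\begin{aligned}
\langle(b_{ik}\cdot n)^2\rangle&=\tfrac14+\tfrac14n_3^2+\tfrac1{\sqrt2}n_3(A_1+A_2)+\tfrac12A_1A_2\\
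&\ge\tfrac14-\tfrac12(A_1^2+A_1A_2+A_2^2)\ge\tfrac14-\tfrac\rho2,
\end{aligned}
$$
where the last step uses $(|A_1|+|A_2|)^2\le\rho$. By Eq. (10) and $\nu(1-\nu)\le1/4$,
$$\langle|x_{ik}|^2\rangle\ge(1-\nu)^2+2\nu(1-\nu)\big(\tfrac14-\tfrac\rho2\big)\ge\tfrac12(1-\nu)(2-\nu)-\tfrac\rho4 .$$
This contradicts Eq. (11), because $(1-\nu)(2-\nu)>1$ for $\nu<0.38$. ∎

**Lemma 4.** *If two distinct active edges $ik$ and $il$ have parallel directions, then $e_{ik}=e_{il}$ and the edge $kl$ is inactive.*

*Proof.* If $e_{ki}=e_{il}=e$, then
$$x_{kl}\cdot e=\psi_{ki}(e)+\psi_{il}(e)=\psi_{kl}(e)+1+2\nu(b_{ki}\cdot e)(b_{il}\cdot e)>\psi_{kl}(e),$$
contrary to Eq. (9). Hence $e_{ik}=e_{il}=:e$.

Write $b_{ik}+b_{il}=\sqrt3\,h$, where $h$ is a unit vector orthogonal to $b_{kl}$. Then $x_{kl}=x_{il}-x_{ik}$ is the projection onto $\Pi$ of the gradient at $e$ of
$$\psi_{il}(y)-\psi_{ik}(y)=-\sqrt3\,\nu\,(b_{kl}\cdot y)(h\cdot y)/|y| .$$
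With $\alpha=b_{kl}\cdot e$ and $\alpha'=h\cdot e$, this gradient has squared length $3\nu^2(\alpha^2+\alpha'^2-3\alpha^2\alpha'^2)\le3\nu^2$. Thus $|x_{kl}|\le\sqrt3\,\nu<1-\nu$, and Eq. (10) shows that $kl$ is inactive. ∎

**Proposition 1 (Nondegeneracy).** *Let $X$ be a multiplier for any boundary. If a circulation $z$ vanishes on the inactive edges and is parallel to $e_j$ on each active edge, then $z=0$.*

*Proof.* Suppose $z\ne0$. Its support has no vertex of degree one, and it has at most five edges by Lemma 3. So the support is a triangle, a four-cycle, or the tetrahedron with one edge removed.

At a vertex of degree two, the two directions are parallel. In the first and third cases, the two neighbors of such a vertex are joined by an active edge. This contradicts Lemma 4.

We may therefore assume that the support is $\{13,14,23,24\}$. By Lemma 4, these edges have a common direction $e$, and the edges $12$ and $34$ are inactive. A minimizer then has $\xi_j=t_je$ on these four edges, with $t_j\ge0$, and
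$$F=Be^{\mathsf T},\qquad B=\sum_j t_jb_j.$$
The matrix $PF=(a\cdot n)P$ cannot have rank one, so $a\cdot n=0$. Hence $F=-na^{\mathsf T}$ and $B=\pm n$. Since $B\cdot w=\sum_j t_j/\sqrt2>0$, we get $w\notin\Pi$. Consequently
$$Q(y)=(b_{12}\cdot y)(b_{34}\cdot y)$$
is a nondegenerate quadratic form on $\Pi$.

On the other hand, $x_{13}+x_{24}-x_{14}-x_{23}=0$. This says that $e$ is a critical point on $\Pi$ of
$$(\psi_{13}+\psi_{24}-\psi_{14}-\psi_{23})(y)=2\nu Q(y)/|y| .$$
Since $\nu>0$, Euler's identity gives $Q(e)=0$, and then $\nabla(Q|_\Pi)(e)=0$. This contradicts nondegeneracy. ∎

*Proof (Theorem 2).* A minimizer exists because $\Psi$ is a norm. The difference of two minimizers satisfies the hypotheses of Proposition 1, so it vanishes. Every used edge is active, so Lemma 3 gives the bound five. Convergence follows from Lemma 2, the locally uniform convergence $E/L\to\Psi$, and uniqueness. ∎

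**Example (The $\{111\}$ twist boundary).** Let $a=n$ be normal to the face $123$. Choose the origin and coordinates in $\Pi$ so that
$$v_1=\big(-\tfrac12,\tfrac1{2\sqrt3}\big),\quad v_2=\big(\tfrac12,\tfrac1{2\sqrt3}\big),\quad v_3=\big(0,-\tfrac1{\sqrt3}\big),\quad Pv_4=0 .$$
The constraint becomes
$$\sum_k\xi_{ik}=2v_i\quad(i\le3),\qquad\sum_{i\le3}\xi_{i4}=0.\tag{12}$$
The minimizer is the classical screw network [3]: $\xi^\star_{ik}=\frac23b_{ik}$ for $i,k\le3$, and $\xi^\star_{i4}=0$. Indeed, Eq. (9) holds with $X=(1-\nu)P$.

We can now prove the main theorem.

*Proof (Theorem 1, Part I).*

*Step 1.* We show that there is $c_2>0$ such that, for small $\theta$ and $L^{-3}\le\delta^2\le1$, every stationary point and every circulation $z$ satisfy
$$\sum_jq_j\ge c_2|z|^2.\tag{13}$$
Otherwise there is a sequence with $\theta\to0$, $|z|=1$ and $\sum_jq_j\to0$. By Lemma 2 we may assume that $n,a,\xi,z$ and all $g_j$ converge. Since $q_j\ge\delta^2|z_j|^2/M^2$, we have $\delta\to0$. Since $L^{-3/2}\le s_j\le M$, we have $\ell_j/L\to1$.

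Stationarity and Eq. (6) give $Xb_j=G_j(g_j)+o(1)$. Thus $X$ converges, and its limit satisfies Eq. (9) for the limiting boundary. In the limit, $q_j=0$ means that either $z_j=0$, or $|g_j|=1$ and $z_j$ is parallel to $g_j$. In the latter case $j$ is active with direction $g_j$. This contradicts Proposition 1.

*Step 2.* At a stationary point $\ell_j\ge L/2$, so Lemma 1 gives
$$\nabla^2f_j[z_j,z_j]\ge\frac{mL}{4M}q_j+\frac1{s_j}\Big(\frac{mL\delta^2}{4s_j^2}-2\Big)|z_j|^2 .$$
The last term is negative only if $s_j^2>mL\delta^2/8$. Summing and using Eq. (13), we obtain
$$\nabla^2E[z,z]\ge\Big(\frac{mc_2L}{4M}-\frac6{\delta\sqrt{mL}}\Big)|z|^2 .$$
The coefficient is positive when $\delta^2\ge C_1L^{-3}$ with $C_1\geq1$ large. So the Hessian is positive definite at every stationary point.

*Step 3.* The stationary set is compact and discrete, hence finite. For a small step $\tau>0$, let $\Phi(\xi)$ be the projection of $\xi-\tau\nabla E(\xi)$ onto $\Omega$. The map $\Phi$ is continuous, its fixed points are the stationary points, and it strictly decreases $E$ elsewhere. Hence every orbit accumulates at a fixed point.

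By Step 2, $\Phi$ is a contraction near each fixed point, so every orbit converges. The basins of the fixed points are nonempty, relatively open and disjoint, and they cover the connected set $\Omega$. There is therefore exactly one fixed point, and it must be the global minimizer. ∎

*Proof (Theorem 1, Part II).* We find a path of boundaries along which one family disappears, and show that its density must jump.

*Step 1.* Let $n$ be normal to the face $123$. Since $n$ is parallel to $v_4-\frac13(v_1+v_2+v_3)$, we have $n\cdot y_S\ne0$ for every $S$. Thus the right-hand side of Eq. (4) vanishes for only finitely many axes $a$. Let $\Gamma$ be a small circle of axes around $n$ that avoids them.

There is $\tau>0$ such that all the sums in Eq. (4) have length at least $4\tau$ on $\Gamma$. Each sum has at most four terms. So for every feasible point, the edges with $|\xi_j|\ge\tau$ connect all four vertices.

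By uniqueness, $\xi^\star$ depends continuously on $a$. By the Example, it uses $12$, $23$ and $31$ when $\Gamma$ is small. Fix $a_0\in\Gamma$ and a multiplier $X$ for it. By Lemma 3, one of the edges at vertex $4$ is inactive. Call this edge $j$. By connectivity, another edge at vertex $4$ is used. A rotation by $\pm120^\circ$ about $n$ therefore gives $a_1\in\Gamma$ with $\xi_j^\star(a_1)\ne0$.

Set $\sigma=m\tau/25$ and $c_1=m\sigma^2/8$, and assume $\delta^2\le c_1L^{-3}$.

*Step 2.* For small $\theta$, no minimizer of $E$ with $a\in\Gamma$ has $s_j=\sigma/L$. Suppose one does. Complete $j$ to a cycle with at most three edges on which $|\xi_{j'}|\ge\tau$. Let $z$ send the unit vector $\xi_j/|\xi_j|$ around this cycle. Then $q_j=\delta^2/s_j^2\le m/(8L)$, and $\ell\le2L$ on the cycle. By Eq. (8),
$$\nabla^2E[z,z]\le-\frac{mL}{2\sigma}+\frac{12L}\tau<0 .$$
This is impossible at an interior minimizer. The argument includes $\delta=0$, since all edges of the cycle are used.

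*Step 3.* For small $\theta$, every minimizer at $a_1$ has $s_j>\sigma/L$, by Theorem 2. We claim that every minimizer at $a_0$ has $s_j<\sigma/L$. Otherwise, along a sequence $\theta\to0$, we have $|g_j|\to1$ and $\ell_j/L\to1$.

Write $b_j=\sum b_{j'}$ along a path of edges used by $\xi^\star(a_0)$. The first variation around the resulting cycle gives $\nabla f_j=\sum\nabla f_{j'}$. Dividing by $L$ and using Theorem 2, we get
$$G_j(g_j)\to\sum x_{j'}=x_j.$$
Hence $j$ is active, a contradiction.

*Step 4.* Fix a small $\theta$, and suppose that the minimizer is unique for every $a\in\Gamma$. The feasible affine space varies continuously with $a$, and the minimizers are bounded and interior by Lemma 2. Hence a limit of minimizers is a minimizer, and the minimizer is continuous in $a$. By Step 3, it has $s_j=\sigma/L$ somewhere on $\Gamma$. This contradicts Step 2. ∎

### 3.3 Discussion

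**Five families do occur.** Take the $\{110\}$ twist boundary $n=a=b_{12}$, with coordinates $(b_{34},w)$ on $\Pi$. For $0\le\lambda\le2$, the point
$$\xi_{14}=\xi_{24}=\tfrac14(\lambda,\sqrt2),\quad\xi_{13}=\xi_{23}=\tfrac14(-\lambda,\sqrt2),\quad\xi_{34}=(1-\tfrac\lambda2,0),\quad\xi_{12}=0$$
is feasible. The first coordinate of $G_{14}(\xi_{14}/|\xi_{14}|)$ is negative at $\lambda=0$ and equals $\sqrt{2/3}\,(1-\nu/3)>\frac12$ at $\lambda=2$. So this vector has the form $(\frac{1-\nu}2,h)$ for some $\lambda\in(0,2)$. Then $Xb_{12}=0$, $Xb_{34}=(1-\nu,0)$ and $Xw=(0,\sqrt2h)$ define a multiplier. The bound five in Theorem 2 is thus attained.

**The role of the Poisson ratio.** Lemmas 1 and 2 hold for all $0\le\nu<1/2$. Together with Step 3 of Part I, they give uniqueness for $C\theta^2/L\le\epsilon\le\theta^2$ with $C$ large.

At $\nu=0$ this larger order is necessary. Take $n=w$ and $a\in\Pi$. The problem is invariant under exchanging the labels $1,2$ and under exchanging $3,4$. A unique minimizer would therefore equal $-a/(2\sqrt2)$ on the edges $13,14,23,24$. By Eq. (8), the circulation $z_{13}=z_{24}=-z_{14}=-z_{23}=a$ has negative curvature there when $\delta^2<1/(32L)$. So the improvement from $L^{-1}$ to $L^{-3}$ is due to the difference between edge and screw energies.

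**Related work.** Line tension energies and the Read–Shockley law have been studied rigorously, starting from elasticity, in Refs. [6, 7, 8, 9]. Those works concern the value of the energy, rather than the number of stationary structures under Frank's formula. The convexity of $\psi_j$ expresses the positivity of the line tension of de Wit and Koehler [10]. Smoothing a norm by an extra coordinate, as in Lemma 1, is familiar from location problems [11]. The four points $p_i$ play a role similar to the paired calibrations of Lawlor and Morgan [12].

## 4 The $\{111\}$ twist boundary

We return to the boundary in Eq. (12). Following Ref. [5], we consider both the full problem ($J=6$) and the problem with only the in-plane edges $12,23,31$ ($J=3$). Lemma 2, Step 3 of Part I, and the convergence of minimizers to $\xi^\star$ hold for $J=3$ with the same proofs.

### 4.1 The threshold for uniqueness

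Define
$$\kappa_3=\sqrt3\,\frac{1-\nu/4}{1-\nu},\qquad\kappa_6=\sqrt3\,\frac{1-\nu/3}{1-\nu}.$$

**Theorem 3.** *Let $J\in\{3,6\}$ and $\epsilon=\theta^{2\kappa}$ with fixed $\kappa>1$. For all sufficiently small $\theta$:*

*(I) if $\kappa<\kappa_J$, then $E$ has exactly one stationary point in $\Omega$;*

*(II) if $\kappa>\kappa_J$, then $E$ has a local minimizer that is not global.*

The competing structures are the *path*, with $\xi_{13}=2v_1$ and $\xi_{23}=2v_2$, and the *star*, with $\xi_{i4}=2v_i$ for $i\le3$. All their other entries vanish. The star uses exactly the three Burgers vectors that $\xi^\star$ does not use.

**Lemma 5.** *Let $\xi\ne\xi^\star$ satisfy Eq. (12). Let $X$ be linear, with $x_j=G_j(\xi_j/|\xi_j|)$ on every used edge. Then some in-plane edge has $\psi_j^*(x_j)\ge\kappa_6$. If only in-plane edges are used, the bound is $\kappa_3$. On the unused in-plane edges, $\psi_j^*(x_j)$ equals $\kappa_3$ for the path and $\kappa_6$ for the star.*

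*Proof.* We use two observations. First, an in-plane edge satisfies $\psi_j^*(x)\ge|x\cdot b_j|/(1-\nu)$, with equality if $x$ is parallel to $b_j$.

Second, $X$ certifies that $\xi$ minimizes $\Psi$ among the feasible points vanishing off its support. Suppose this support is invariant under the mirror exchanging $v_1$ and $v_2$. Then the mirror image of $\xi$ is another such minimizer, so it has the same directions as $\xi$. In this case the directions and the vectors $x_j$ on the support are mirror symmetric.

Suppose that only in-plane edges are used. If all three were used, then $\xi=\xi^\star$. So $\xi$ is the path, up to rotation. Direct substitution gives
$$x_{21}=x_{23}-x_{13}=\sqrt3\,(1-\nu/4)\,b_{21}.\tag{14}$$

Now suppose that an edge at vertex $4$ is used, and put $r=1-\nu/3$. Note that $\psi_{i4}\ge r$ on unit vectors of $\Pi$. There are three cases, and in each we find an in-plane edge with $|x_j\cdot b_j|\ge\sqrt3\,r$.

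*(a) No in-plane edge is used.* Then $\xi$ is the star. We have $x_{i4}=\sqrt3\,rv_i$, and so $x_{ik}=\sqrt3\,rb_{ik}$ for $i,k\le3$.

*(b) Exactly one in-plane edge is used, say $12$.* Then $\xi_{34}=2v_3$ and $x_{34}=re$, where $e=(0,-1)$. If only one of $14,24$ is used, say $14$, then $\xi_{41}=\xi_{34}$. Hence $x_{41}=(1+\nu/12)e+\nu v_1/\sqrt3$, and
$$x_{31}\cdot b_{31}=\sqrt3\,(1-7\nu/24)\ge\sqrt3\,r.$$

If both are used, mirror symmetry gives $\xi_{21}=(t,0)$ with $t\neq0$. As a function of $t$, the energy is
$$(1-\nu)|t|+2\psi_{24}\big(2v_2-(t,0)\big)+\text{const}.$$
The middle term is convex with negative slope at $0$, so $t>0$. Thus $x_{21}=(1-\nu,0)$, and by symmetry $x_{24}=(\frac{1-\nu}2,h)$ for some $h$.

The direction of $\xi_{24}$ has positive second coordinate, and its inner product with $x_{24}$ is at least $r$. Hence $h>0$ and $|x_{24}|\ge r\ge1-\nu$. The polar angle of $x_{24}$ therefore lies in $[60^\circ,90^\circ]$, while that of $b_{23}$ is $60^\circ$. It follows that
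$$x_{23}\cdot b_{23}=(x_{24}-x_{34})\cdot b_{23}\ge\sqrt3\,r .$$

*(c) At least two in-plane edges are used, say $13$ and $23$.* Then $|p_1-p_3|\le1$ and $|p_2-p_3|\le1$. For every $p\in\Pi$, Eq. (12) gives
$$\sum_{i\le3}(p_i-p)\cdot\xi_{i4}=\sum_{i\le3}x_{i4}\cdot\xi_{i4}\ge r\sum_{i\le3}|\xi_{i4}| .$$
So no disc of radius less than $r$ contains all the points $p_i$ with $\xi_{i4}\ne0$. Since $r>1/\sqrt2$, both $14$ and $24$ are used. Also, the angle at $p_3$ is obtuse, since otherwise $p_1,p_2,p_3$ would lie in a unit square.

The disc with diameter $p_1p_2$ then contains $p_3$, so $|x_{21}|\ge2r>1$. Hence $12$ is unused and the support is mirror invariant. Therefore $x_{21}=x_{23}-x_{13}$ is parallel to $b_{21}$, and $|x_{21}\cdot b_{21}|\ge2r$. ∎

*Proof (Theorem 3, Part I).* Here $\delta=\theta^{\kappa-1}$. By Step 3 in the proof of Theorem 1(I), it suffices to show that every sequence of stationary points with $\theta\to0$ has a subsequence with positive definite Hessians.

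By Lemma 2, we may assume that $\xi$ and all $g_j$ converge, and that $\ell_j/L\to\lambda_j\in[1,\kappa]$. In the limit, $x_j=\lambda_jG_j(g_j)$, with $\lambda_j=1$ on the used edges. Thus $\psi_j^*(x_j)\le\kappa<\kappa_J$, and Lemma 5 shows that $\xi\to\xi^\star$.

For $J=6$, we claim that $\rho=\max_i|\xi_{i4}|$ is $O(\delta)$. Otherwise, along a subsequence, $\delta/\rho\to0$ and $\xi_{i4}/\rho\to y_i$, where $\sum_iy_i=0$ and $\max_i|y_i|=1$. If $y_i\ne0$, then $g_{i4}\to y_i/|y_i|$. In the limit, $x_{i4}-(1-\nu)v_i$ does not depend on $i$, because $x_{ik}=(1-\nu)b_{ik}$ for $i,k\le3$. Therefore
$$(1-\nu)\sum_i|y_i|\le\sum_ix_{i4}\cdot y_i=(1-\nu)\sum_iv_i\cdot y_i\le\frac{1-\nu}{\sqrt3}\sum_i|y_i|,$$
a contradiction.

It follows that $q_{i4}\ge c|z_{i4}|^2$ for some $c>0$. On the in-plane edges, $s_j\to2/3$ and $g_j\to b_j$. A circulation on the triangle $123$ that is parallel to $b_j$ on each edge must vanish. Hence $\sum_jq_j\ge c'|z|^2$ for all circulations and some $c'>0$. Now Eq. (8) gives $\nabla^2E[z,z]\ge(c''L-C)|z|^2$ with $c''>0$, which is positive definite for small $\theta$. ∎

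*Proof (Theorem 3, Part II).* Let $\hat\xi$ be the path if $J=3$ and the star if $J=6$. Its support is a spanning tree, so there is a map $X$ as in Lemma 5. The feasible points are parametrized by their values $\xi_j=\delta y_j$ on the unused edges.

Expand $E$ to first order on the tree, and use $\sum_jx_j\cdot(\xi_j-\hat\xi_j)=0$. Uniformly for bounded $y$,
$$\frac{E(\xi)-E(\hat\xi)}{\delta L}\to\sum_{j\text{ unused}}\big[\kappa\psi_j(y_j,1)-\kappa-x_j\cdot y_j\big]\ge\sum_{j\text{ unused}}\big[(\kappa-\kappa_J)\psi_j(y_j)-\kappa\big].$$
Here $\psi_j(y_j,1)\ge\psi_j(y_j)$ is the extension from Lemma 1. The right-hand side is positive on a large sphere $|y|=C$. So for small $\theta$, the function $E$ has a local minimizer with $|y|<C$. It converges to $\hat\xi\ne\xi^\star$, and hence is not global. ∎

### 4.2 The threshold for quasi-convexity

A function is quasi-convex if all its sublevel sets are convex. Let $K=\sqrt3(1-\nu/4)$, and let $t$ be the only root of $\nu t^2+Kt=1$ in $[-1,1]$. Define
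$$A=1+\nu t^2,\quad B=1-\nu t^2,\quad H=\frac{\sqrt3}2\Big(1+\frac\nu4\Big)\Big(\frac32-t^2\Big),\quad\Lambda_\nu=\frac{4B^3}{27AH^2}.$$

**Theorem 4.** *Let $J=3$ and fix $\Lambda>0$. For all sufficiently small $\theta$:*

*(I) if $\Lambda>\Lambda_\nu$ and $\Lambda\theta^2L^{-3}\le\epsilon\le\theta^2$, then $E$ is quasi-convex on $\Omega$;*

*(II) if $\Lambda<\Lambda_\nu$ and $0\le\epsilon\le\Lambda\theta^2L^{-3}$, then $E$ is not quasi-convex on $\Omega$.*

*Proof.* With $\zeta=\xi_{21}\in\mathbb R^2$, we have
$$E=f_{21}(\zeta)+h(\zeta),\qquad h(\zeta)=f_{23}(2v_2-\zeta)+f_{13}(2v_1+\zeta).$$
Below, $z=(z_1,z_2)$ is a unit vector, and $s,g,\ell,\beta,q,d$ refer to the edge $21$.

*Local expansion.* As $\theta,\delta,\zeta\to0$, Eqs. (6), (7) and (14) give
$$\frac{\nabla h}L\to(-K,0),\qquad\frac{\nabla^2h[z,z]}L=\frac{\sqrt3}2\Big(1+\frac\nu4\Big)\Big(\frac32-z_1^2\Big)+o(1).\tag{15}$$
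Suppose in addition that $\ell/L\to1$ and $g-z\to0$. Then
$$\nabla E\cdot z/L=1-\nu z_1^2-Kz_1+o(1).\tag{16}$$
Let $\omega=\delta/s$, and let $\varphi$ be the angle between $z$ and $\zeta$. Both tend to zero. We have
$$q=\sin^2\varphi+\omega^2\cos^2\varphi,\qquad |d|\le|\sin\varphi|+\omega^2.$$
Since $2\nu<1$, it follows that $2\nu d^2\le\sin^2\varphi+O(\omega^4)$. So the bracket in Eq. (7) is at least $(1+\nu z_1^2+o(1))\omega^2$, with equality if $\varphi=0$.

If also $\nabla E\cdot z=0$, then $z_1\to t$ by Eq. (16). With $\sigma=Ls$, we obtain
$$\frac{\nabla^2E[z,z]}L\ge(A+o(1))\frac{\delta^2L^3}{\sigma^3}-\frac{B+o(1)}\sigma+H+o(1),\tag{17}$$
again with equality if $\varphi=0$. Finally,
$$\min_{\sigma>0}\Big(\frac{A\Lambda}{\sigma^3}-\frac B\sigma+H\Big)=H\Big(1-\sqrt{\Lambda_\nu/\Lambda}\Big),\tag{18}$$
and the minimum is attained at $\sigma_0=\sqrt{3A\Lambda/B}$.

*Part I.* If quasi-convexity fails, then $E$ has an interior maximum on some segment. Suppose this happens along a sequence $\theta\to0$. We obtain points $\zeta$ and unit vectors $z$ with $\nabla E\cdot z=0$ and $\nabla^2E[z,z]\le0$.

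First suppose $|\zeta|\to\infty$, and put $e=\zeta/|\zeta|$. For all three edges, $g_j=\pm e+o(1)$, $s_j/|\zeta|\to1$ and $\ell_j=\ell+o(1)$. Since $\sum_jb_jb_j^{\mathsf T}=\frac32P$, Eq. (6) gives
$$\nabla E/\ell=(3-\tfrac32\nu)(1-1/\ell)\,e+o(1).$$
As $\ell\ge1+\eta$, we get $e\cdot z\to0$. Then Eq. (7) gives
$$|\zeta|\,\nabla^2E[z,z]/\ell=(3-\tfrac32\nu)(1-1/\ell)+o(1)>0,$$
a contradiction.

We may thus assume that $\zeta$ and $\delta$ converge, and then $\ell_j/L\to1$ for all $j$. Suppose that $\lim\delta>0$, or that $\lim\zeta$ is none of the three noncollinear points $0,2v_2,-2v_1$. Then all $s_j$ and $\sum_jq_j$ stay away from zero, and Eq. (8) gives a contradiction.

By the threefold symmetry, it remains to consider $\delta\to0$ and $\zeta\to0$. By Eq. (15), $\nabla^2f_{21}[z,z]<0$, so Eq. (8) gives $q\to0$. After changing the sign of $z$ if necessary, $g-z\to0$. Now Eqs. (17) and (18) give $\nabla^2E[z,z]>0$, a contradiction.

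*Part II.* Take $\zeta=\sigma_0z/L$. Then $\delta/s\to0$, $\sigma\to\sigma_0$ and $\varphi=0$, and Eq. (16) holds uniformly in $z$. Its right-hand side changes sign between $z_1=0$ and $z_1=1$. So we can choose $z$ with $\nabla E\cdot z=0$. The equality case of Eq. (17), together with Eq. (18), gives $\nabla^2E[z,z]<0$ for small $\theta$. Thus $E$ has a strict local maximum on a line, and is not quasi-convex. ∎

## 5 Comparison with numerical values

For $\nu=0.347$ we have $t\approx0.5627$ and $\Lambda_\nu\approx0.0759$. Table 1 compares the threshold in Theorem 4, for $r_g=0.85$, with the values $\epsilon_0$ reported in Table 1 of Ref. [5]. No parameter is fitted.

**Table 1.** Threshold values of $\epsilon/\theta^2$ for the twist boundary with $J=3$.

| $\theta$ | $2.5^\circ$ | $3.75^\circ$ | $7.5^\circ$ |
|---|---|---|---|
| $\epsilon_0/\theta^2$ in Ref. [5] | 0.00250 | 0.00400 | 0.01087 |
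| $\Lambda_\nu/L^3$ | 0.00212 | 0.00315 | 0.00717 |
| Ratio | 1.18 | 1.27 | 1.52 |

The comparison is only indicative, since Ref. [5] tests sufficient conditions for quasi-convexity and our formula is asymptotic. Still, the ratio moves toward $1$ as $\theta$ decreases. By Theorem 3, uniqueness itself needs much less regularization as $\theta\to0$: the critical exponents are $2\kappa_3\approx4.84$ and $2\kappa_6\approx4.69$.

## 6 Conclusions

Regularization of order $\theta^2/|\log\theta|^3$ is necessary and sufficient for the fcc model to have a single stationary structure on every low angle boundary. In the small angle limit this structure uses at most five Burgers vectors. On the $\{111\}$ twist boundary with three Burgers vectors, the same order governs quasi-convexity, while uniqueness persists to an explicit higher power of $\theta$.

The constants $c_1$, $C_1$ and $\theta_0$ are not explicit, so Theorem 1 does not certify uniqueness at a given finite angle. For $(\sqrt3-1)/2\le\nu<1/2$, we have proved only that the order $\theta^2/|\log\theta|$ suffices.
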